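# Minimax Generalization of Model-Agnostic Meta-Learning: The Critical Adaptation Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well any algorithm can learn a MAML initialization from $m$ tasks with $n$ samples each. The losses are strongly convex, $L$-smooth quadratics on $\mathbb R^d$, and adaptation is a gradient step of size $\alpha$ on $K$ samples. Fallah, Mokhtari and Ozdaglar proved a dimension-free $\mathcal O(K/mn)$ bound for $\alpha\le 1/(2L)$. For a fixed condition number, we prove matching lower and upper bounds for every $\alpha\le 2/L$. At $\alpha=1/L$, the minimax excess loss has order
$$\min\{dK/mn,\ (d/mn)^{2/3},\ (mn)^{-1/2}\}.$$
At this stepsize, therefore, no algorithm can avoid the factor $K$, no dimension-free fast rate exists, and the rate $(mn)^{-2/3}$ occurs already in the plane. For an unseen task at total variation distance $\delta$, we show that the known linear dependence on $\delta$ is optimal exactly when $1-\alpha L\lesssim\sqrt\delta$. Finally, with $J$ adaptation steps, the exponent $2/3$ becomes $2J/(4J-1)$.

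## 1 Introduction

Model-Agnostic Meta-Learning (MAML) [1] uses data from several tasks to choose an initialization. That initialization is judged by its loss after a gradient step on a few samples of the test task. The stepsize $\alpha$ controls how much adaptation can accomplish, and for $L$-smooth losses the standard choice is $1/L$.

Fallah, Mokhtari and Ozdaglar [2] analyzed this problem for $m$ tasks, $n$ samples per task and $K$ adaptation samples. Their losses are $\mu$-strongly convex, with gradients bounded by $G$ and $\rho$-Lipschitz Hessians. When a training task recurs at test time, they bound the excess population loss by
$$\mathcal O\!\left(\frac{G^2(1+\alpha LK)}{\mu mn}\right),\qquad\text{provided}\quad \alpha\le\min\Big\{\frac1{2L},\frac{\mu}{8\rho G}\Big\}.\tag{1}$$
For an unseen task they add a term linear in total variation distance. They leave tightness for large $K$ open, and discuss it through a quadratic example [2, Appendix E].

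We ask how far these guarantees can be pushed. We work with quadratic losses, for which $\rho=0$ and the meta-objective is convex at every stepsize. The obstructions we find are thus statistical, and they also apply to the larger loss class of [2]. We answer three questions.

- *Can the stepsize in (1) be raised to $1/L$, and is the factor $K$ ever necessary?* The rate $1/mn$ survives whenever $\alpha L$ is bounded away from $1$ from below. At $\alpha=1/L$, every algorithm has worst-case excess loss $\Omega(dKG^2/\mu mn)$ once $mn$ is large. We find the minimax rate throughout the transition. In fixed dimension and for large $K$, it takes place in the window $|1-\alpha L|\asymp(mn)^{-1/3}$.

- *Must the cost of an unseen task be linear in its distance $\delta$ from the training tasks?* The optimal cost is $\min\{\delta,\delta^2/(1-\alpha L)^2\}$ for $\alpha<1/L$, and $\delta$ for $1/L\le\alpha\le2/L$.

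- *Do further adaptation steps remove the difficulty?* They do not. With $J$ steps of size $1/L$, the exponent $2/3$ falls to $2J/(4J-1)$.

**Related work:** The stepsize condition in (1) comes from a convexity lemma of Finn et al. [3]. Other stability analyses of meta-learning [4, 5, 6] draw tasks independently from an environment. The lower bounds of Guan et al. [5] concern the stability of particular algorithms. Those of [7, 8] concern estimation or prediction on a new task without a prescribed adaptation rule.

Apart from [2], the closest work is by Collins et al. [9]. For Gaussian linear regression, they observe that when $\alpha$ is the inverse of a task's curvature, only an $\mathcal O(d/K)$ sampling term remains in its meta-Hessian. They use this to compare population solutions. Huang et al. [10] give upper and lower bounds for SGD-trained MAML in mixed linear regression, with stepsize below the inverse of the largest covariance eigenvalue. We know of no earlier algorithm-independent lower bound for this problem that grows with $K$ or has the exponents above.

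Our tools are classical: Assouad's hypercube prior [11], Hoeffding's treatment of U-statistics [12], and the stability of regularized minimizers [13, 14]. Intermediate exponents arise from a relation between variance and excess loss, as in classification under margin conditions [15]. For $K=1$ and $\alpha=1/L$, our rate reduces to the one known for agnostic least squares [16].

## 2 Problem formulation

We use the model of [2]. Task $i$ has distribution $p_i$ on $\mathcal Z$. For a batch $\mathcal D$, the adaptation map is
$$\Phi_{\mathcal D}(w):=w-\frac{\alpha}{|\mathcal D|}\sum_{z\in\mathcal D}\nabla\ell(w,z).$$
The population objectives are
$$F_i(w):=\mathbb E_{\mathcal D\sim p_i^K,\ z\sim p_i}\,\ell(\Phi_{\mathcal D}(w),z),\qquad F:=\frac1m\sum_{i=1}^mF_i .$$

For each task, the training set $\mathcal S$ contains two independent samples $\mathcal S_i^{\rm in}$ and $\mathcal S_i^{\rm out}$, each of size $n\ge K$. The empirical objective $\hat F(w)$ is the average of $\ell(\Phi_{\mathcal D}(w),z)$ over all tasks $i$, all $K$-subsets $\mathcal D$ of $\mathcal S_i^{\rm in}$, and all $z\in\mathcal S_i^{\rm out}$. It satisfies $\mathbb E\hat F=F$.

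An algorithm $\mathcal A$ is any possibly randomized map from $\mathcal S$ to a closed convex set $\mathcal W\subset\mathbb R^d$. Its *training error* is $\hat F(\mathcal A(\mathcal S))-\min_{\mathcal W}\hat F$. We study the minimax excess loss
$$\mathcal R:=\sup_{\mathcal Z,\ell,\mathcal W}\ \inf_{\mathcal A}\ \sup_{p_1,\dots,p_m}\mathbb E\Big[F(\mathcal A(\mathcal S))-\min_{\mathcal W}F\Big].$$
The first supremum is over the class in Assumption 1 below. In particular, the algorithm knows the loss and the feasible set.

For an unseen task, we define $\mathcal R_\delta$ in the same way with $F_{m+1}$ in place of $F$. The inner supremum then also ranges over $p_{m+1}$, subject to
$$\frac1m\sum_{i=1}^m\|p_{m+1}-p_i\|_{TV}\le\delta.$$

## 3 Theoretical results

We first treat recurring tasks, then unseen tasks, and then multi-step adaptation. All results use the following assumption.

**Assumption 1.** The loss is $\ell(w,z)=\frac12w^\top H_zw+b_z^\top w+c_z\ge0$, with $c_z$ bounded and $\mu I\preceq H_z\preceq LI$. On $\mathcal W$ we have $\|\nabla\ell(w,z)\|\le G$. Moreover, $d\ge2$, $\kappa:=L/\mu\ge4$ and $0<\alpha\le2/L$.

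Write
$$N:=mn,\qquad \epsilon:=1-\alpha L,\qquad \epsilon_\pm:=\max\{\pm\epsilon,0\},$$
with the convention $1/0=\infty$. The symbols $c$ and $C$ denote positive absolute constants, and subscripts indicate any dependence on parameters.

### 3.1 Generalization to a recurring task

**Theorem 1.** *Let*
$$\Psi:=\min\left\{\frac{dK}{N},\ \ \Big(\frac dN\Big)^{2/3}+\sqrt{\frac{\epsilon_-d}{N}},\ \ \frac{d}{\epsilon_+N},\ \ \frac1{\epsilon_+^2N},\ \ \frac1{\sqrt N}\right\}.$$
*Then $c\,\frac{G^2}{L}\Psi\le\mathcal R\le C_\kappa\frac{G^2}{L}\Psi$.*

The proof is in Appendix D. For fixed $d$ and $\kappa$, there are three regimes.

| Stepsize | Order of $L\mathcal R/G^2$ |
|---|---|
| $\epsilon\ge N^{-1/3}$ | $\min\{K,1/\epsilon\}/N$ |
| $-N^{-1/3}\le\epsilon\le N^{-1/3}$ | $\min\{K/N,\ N^{-2/3}\}$ |
| $\epsilon\le -N^{-1/3}$ | $\min\{K/N,\ \sqrt{\epsilon_-/N}\}$ |

We briefly sketch where the exponent comes from. Take $d=2$ and $L=G=\alpha=1$. Let the Jacobian $I-H_z$ of the adaptation step be proportional to $uu^\top$, where $u\approx(1,\pm\eta)$. A bias of order $N^{-1/2}$ in the random sign cannot be reliably detected.

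The mean Jacobian then has an off-diagonal entry of order $\eta/\sqrt N$ and a second diagonal entry of order $\eta^2$. If the loss has a gradient along the first axis, then, up to constants in each coefficient,
$$F(0,t)-F(0,0)\approx\pm\frac{\eta}{\sqrt N}\,t+\Big(\eta^4+\frac{\eta^2}{K}\Big)t^2 .$$
The term $\eta^2/K$ is curvature supplied by the sampling noise of adaptation, so increasing $K$ flattens the objective. For $K\le N^{1/3}$, the choice $\eta=K/\sqrt N$ makes both coefficients of order $K/N$. For larger $K$, the choice $\eta=N^{-1/6}$ makes both of order $N^{-2/3}$.

The next result, proved in Appendix B, is the rigorous form of this example.

**Proposition 1.** *Let $L=G=1$. Choose an integer $1\le k\le\min\{d-1,N\}$ and a number $\eta\in(0,1/16]$, and put $s:=\eta^2/k$. Suppose $x\in(0,1/4]$ satisfies*
$$x\ge\epsilon+2s,\qquad x^2\ge\frac{(\mu+\eta^2)s}{K},\qquad x^2\ge\frac{\eta}{\sqrt N}.\tag{2}$$
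*Then $\mathcal R\ge c\,\eta^2/(Nx^2)$. The bound holds with identical tasks and $\operatorname{diam}\mathcal W=1$.*

**Remark 1.** The lower bound does not depend on an active constraint. For even $m$, Appendix B gives a version with two types of task in which $\mathcal W$ is a Euclidean ball whose interior contains a global minimizer of $F$. That version holds even if the algorithm may output any point of $\mathbb R^d$.

The matching upper bounds use the empirical MAML objective itself. They are proved in Appendix C.

**Proposition 2.** *Let $\Delta:=L\operatorname{diam}(\mathcal W)/G$, so that $\Delta\le2\kappa$.*

*(i) An algorithm with expected training error $e$ has expected excess loss at most*
$$2e+C(1+\Delta)^2\frac{G^2}{\mu}\min\left\{\frac{dK}{N},\ \Big(\frac dN\Big)^{2/3}+\sqrt{\frac{\epsilon_-d}{N}},\ \frac d{\epsilon_+N}\right\}.$$

*(ii) Fix $w^0\in\mathcal W$ and $\lambda\ge0$ with $\lambda+\mu\epsilon_+^2>0$. The minimizer of $\hat F(w)+\frac\lambda2\|w-w^0\|^2$ over $\mathcal W$ has expected excess loss at most*
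$$\frac{108\,G^2}{(\lambda+\mu\epsilon_+^2)N}+\frac\lambda2\operatorname{diam}(\mathcal W)^2 .$$

Proposition 1 also tracks the dependence on $\mu$, which allows a direct comparison with (1).

**Corollary 1.** *If $1/L\le\alpha\le2/L$, then*
$$\mathcal R\ge c\min\left\{\frac{G^2K}{\mu mn},\ \frac{G^2}{L(mn)^{2/3}}\right\}.$$
*If in addition $mn\ge64d^2(\kappa K)^3$, then $\mathcal R\ge c\,dKG^2/(\mu mn)$.*

The hard instances have $\Delta=1$. On such domains, Proposition 2(i) matches the last bound up to an absolute constant.

**Remark 2.** Expected excess loss is at most the expected training error plus the generalization error $\mathbb E[F(\mathcal A(\mathcal S))-\hat F(\mathcal A(\mathcal S))]$. Our lower bounds therefore also hold for the generalization error of any minimizer of $\hat F$. The benchmark $\min F$ depends on $K$: more adaptation samples make the best initialization harder to match, which does not mean that they increase the absolute loss.

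### 3.2 Generalization to an unseen task

**Theorem 2.** *For $\delta\in(0,1]$, let $\Psi_\delta:=\Psi+\min\{\delta,\delta^2/\epsilon_+^2\}$. Then*
$$c\,\frac{G^2}{L}\Psi_\delta\le\mathcal R_\delta\le C_\kappa\frac{G^2}{L}\Psi_\delta .$$

The proof is in Appendix E. At $\alpha=1/L$, no algorithm improves on the linear dependence on $\delta$ in [2, Corollary 2]. For quadratic losses, that dependence can be improved as soon as $\epsilon\gg\sqrt\delta$.

### 3.3 Several adaptation steps

Now replace $\Phi_{\mathcal D}$ by $\Phi_{\mathcal D_J}\circ\dots\circ\Phi_{\mathcal D_1}$, with independent batches of size $K$. Let $\mathcal R^{(J)}$ be the resulting minimax excess loss on recurring tasks.

**Theorem 3.** *Let $\alpha=1/L$ and $n\ge JK$, and put*
$$\Psi^{(J)}:=\min\left\{\frac{dK}{N},\ \Big(\frac dN\Big)^{\frac{2J}{4J-1}},\ \frac1{\sqrt N}\right\}.$$
*Then $c_J\frac{G^2}{L}\Psi^{(J)}\le\mathcal R^{(J)}\le C_{\kappa,J}\frac{G^2}{L}\Psi^{(J)}$.*

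The proof is in Appendix F.

## 4 Conclusion and future work

For strongly convex quadratic losses with a fixed condition number, we found the minimax excess loss of MAML for every $\alpha\le2/L$, on both recurring and unseen tasks. The stepsize $1/L$ is the exact boundary of dimension-free $1/mn$ rates. At that boundary, the factor $K$ and the linear total variation term in [2] both become necessary.

Two questions remain. We have matched the dependence on $\kappa$ only in the large-sample regime of Corollary 1, on domains with bounded $\Delta$. Also, our upper bounds use the quadratic structure, so the minimax loss with $\rho>0$ may be larger.

# Appendix

## A Intermediate results

Replacing $\ell(w,z)$ by $(L/G^2)\ell(Gw/L,z)$ and $\alpha$ by $\alpha L$, we assume from now on that $L=G=1$. Then $\mu=1/\kappa\le1/4$ and $\alpha\le2$. Strong convexity and the gradient bound give $\mu\Delta\le2$.

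Let $X_z:=I-\alpha H_z$. A subscript $\mathcal D$ denotes a batch average, and a bar denotes expectation under the task distribution. Write $\|v\|_A^2:=v^\top Av$. We have
$$\epsilon I\preceq X_z\preceq(1-\alpha\mu)I,\qquad\|X_z\|\le1 .$$
The Hessian of $\ell(\Phi_{\mathcal D}(\cdot),z)$ is $X_{\mathcal D}H_zX_{\mathcal D}\succeq\mu X_{\mathcal D}^2$. Hence $F_i$, $F$ and $\hat F$ are convex quadratics with Hessians at least $\mu\epsilon_+^2I$.

**Lemma 1.** *For a single task, the Hessian $Q$ of $F_i$ satisfies*
$$v^\top Qv=\|\bar Xv\|_{\bar H}^2+\frac1K\mathbb E\|(X_z-\bar X)v\|_{\bar H}^2 .$$
*If either $b_z$ or $H_z$ is constant, then $\nabla F_i(0)=\bar X^2\bar b$.*

*Proof.* Since $\Phi_{\mathcal D}(w)=X_{\mathcal D}w-\alpha b_{\mathcal D}$, we have $v^\top Qv=\mathbb E\|X_{\mathcal D}v\|_{\bar H}^2$. Splitting this into mean and variance gives the first claim. Also $\nabla F_i(0)=\mathbb E[X_{\mathcal D}(\bar b-\alpha\bar Hb_{\mathcal D})]$, and under either hypothesis this expectation factorizes. ∎

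We next represent $\hat F$ using at most three data points at a time. Draw a random index $\iota$ as follows, with all choices uniform:

1. Choose a task $i$ and a $K$-subset of the positions of $\mathcal S_i^{\rm in}$.
2. Choose two positions independently from that subset.
3. Choose a position of $\mathcal S_i^{\rm out}$.

Let $Z_\iota=(z,z',z'')$ be the data at the three chosen positions. A given inner position is used with probability at most $2/N$, and a given outer position with probability $1/N$. Writing $\Phi_z$ for $\Phi_{\{z\}}$, define
$$\phi(w;Z_\iota):=\tfrac12\Phi_z(w)^\top H_{z''}\Phi_{z'}(w)+\tfrac12b_{z''}^\top\big(\Phi_z(w)+\Phi_{z'}(w)\big)+c_{z''},$$
$$\Gamma(w;Z_\iota):=X_z\nabla\ell(\Phi_{z'}(w),z'').$$

**Lemma 2.** *(i) We have $\hat F=\mathbb E_\iota\phi$, $\nabla\hat F=\mathbb E_\iota\Gamma$ and $\nabla^2\hat F=\mathbb E_\iota[X_zH_{z''}X_{z'}]$. On $\mathcal W$, the vectors $\nabla\ell(\Phi_{z'}(w),z'')$, $\Gamma$ and $\nabla\phi$ have norm at most $3$.*

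*(ii) For any square-integrable $f$ with values in a Euclidean space,*
$$\mathbb E_{\mathcal S}\big\|\mathbb E_\iota f(Z_\iota)-\mathbb E_{\mathcal S,\iota}f(Z_\iota)\big\|^2\le\frac5N\,\mathbb E_{\mathcal S,\iota}\|f(Z_\iota)\|^2 .$$

*Proof.* (i) Given the data and the subset $\mathcal D$, the points $\Phi_z(w)$ and $\Phi_{z'}(w)$ are independent with mean $\Phi_{\mathcal D}(w)$. This gives $\hat F=\mathbb E_\iota\phi$. The gradient of $\phi$ is the average of $\Gamma(w;z,z',z'')$ and $\Gamma(w;z',z,z'')$, and $z,z'$ are exchangeable. This gives the other two identities. Finally, $\|\Phi_{z'}(w)-w\|\le2$ on $\mathcal W$, so smoothness gives the norm bounds.

(ii) The left side is the average, over independent $\iota$ and $\iota'$, of the trace covariance of $f(Z_\iota)$ and $f(Z_{\iota'})$. This covariance vanishes unless the indices share a position. It is always at most $\frac12\mathbb E_{\mathcal S}[\|f(Z_\iota)\|^2+\|f(Z_{\iota'})\|^2]$. Given either index, the probability of sharing a position is at most $5/N$. ∎

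For $\theta\in\{\pm1\}^k$, let $p_\theta$ be the law of a pair $(j,\zeta)$, where $j$ is uniform on $\{1,\dots,k\}$ and $\zeta\in\{\pm1\}$ has conditional mean $\tau\theta_j$. Put $\bar\theta:=\theta/\sqrt k$.

**Lemma 3.** *Let $k\le N$ and $\tau=c_0\sqrt{k/N}$ with $0<c_0\le1/4$. If $\theta$ is uniform and $\mathcal S$ consists of $2N$ independent draws from $p_\theta$, then $\mathbb E\|\mathbb E[\bar\theta\mid\mathcal S]\|^2\le9c_0^2$.*

*Proof.* Let $T_j$ be the sum of the signs observed with index $j$. Bayes' rule gives $\mathbb E[\theta_j\mid\mathcal S]=\tanh(T_j\operatorname{artanh}\tau)$, which has absolute value at most $2\tau|T_j|$. Moreover, $\mathbb ET_j^2\le2N/k+(2N\tau/k)^2$. The quantity in the lemma is therefore at most $8c_0^2+16c_0^4\le9c_0^2$. ∎

Our hard distributions are discrete. Appending a uniform label that the loss ignores makes them non-atomic, as assumed in [2], and changes none of the calculations.

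## B Proof of Proposition 1

**The instance.** Let $e_0,\dots,e_{d-1}$ be the standard basis. Put
$$\mathcal U:=\operatorname{span}(e_1,\dots,e_k),\qquad\mathcal W:=\{v\in\mathcal U:\|v\|\le1/2\}.$$
For $z=(j,\zeta)$, define
$$u_z:=\sqrt{1-\eta^2}\,e_0+\eta\zeta e_j,\qquad a:=\frac{1-\alpha\mu-x}{1-s}\in[1/4,2],$$
$$X_z:=(x-as)I+a\,u_zu_z^\top,\qquad H_z:=\frac{I-X_z}{\alpha},\qquad \ell(w,z):=\frac12w^\top H_zw+\frac{w_0}2+\frac1{8\mu}.$$
The eigenvalues of $X_z$ are $1-\alpha\mu$ and $x-as$. By (2), the latter is at least $\epsilon$. Hence the eigenvalues of $H_z$ are $\mu$ and $\mu+a/\alpha\le1$. The loss is nonnegative, and its gradient has norm at most $1$ whenever $\|w\|\le1/2$. So Assumption 1 holds.

Give every task the distribution $p_\theta$, with $\tau=\frac1{100}\sqrt{k/N}$. On the invariant subspace $\mathbb Re_0\oplus\mathcal U$,
$$\bar X=\begin{pmatrix}y&\sigma\bar\theta^\top\\ \sigma\bar\theta&xI\end{pmatrix},\qquad y:=1-\alpha\mu-a\eta^2,\qquad\sigma:=a\tau\sqrt{s(1-\eta^2)} .\tag{3}$$
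Here $2/5\le y\le1$. Using (2) for the last inequality,
$$\frac{\eta}{500\sqrt N}\le\sigma\le\frac{\eta}{50\sqrt N}\le\frac{x^2}{50}.\tag{4}$$
For $v\in\mathcal U$, Lemma 1 gives
$$F(v)-F(0)=\beta\langle\bar\theta,v\rangle+\tfrac12v^\top Qv,\qquad\beta:=\tfrac12(x+y)\sigma\in[\sigma/5,\sigma].\tag{5}$$

**The curvature.** We claim that every unit vector $v\in\mathcal U$ satisfies
$$x^2/16\le v^\top Qv\le18x^2 .\tag{6}$$

For the upper bound, note first that $\|\bar Xv\|^2\le x^2+\sigma^2\le2x^2$. Next, $\bar H_{00}=\mu+a\eta^2/\alpha\le\mu+\eta^2$, so
$$\|u_z\|_{\bar H}^2\le2\bar H_{00}+2\eta^2\le4(\mu+\eta^2).$$
Since $\mathbb E\langle u_z,v\rangle^2=s$, bounding a variance by a second moment gives
$$\mathbb E\|(X_z-\bar X)v\|^2_{\bar H}\le a^2\,\mathbb E\big[\langle u_z,v\rangle^2\|u_z\|_{\bar H}^2\big]\le16(\mu+\eta^2)s\le16Kx^2.$$
Lemma 1 now yields the upper bound in (6).

For the lower bound, use $\|v\|_{\bar H}\le1$ and the Cauchy–Schwarz inequality:
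$$\|\bar Xv\|_{\bar H}\ge v^\top\bar H\bar Xv=\frac{v^\top\bar Xv-\|\bar Xv\|^2}{\alpha}\ge\frac{x-2x^2}{2}\ge\frac x4 .$$

**The excess loss.** By (4), the point $-\beta\bar\theta/(18x^2)$ lies in $\mathcal W$. So (5) and (6) imply
$$\min_{\mathcal W}F-F(0)\le-\frac{\beta^2}{36x^2}.$$
Draw $\theta$ uniformly, and let $\hat\theta:=\mathbb E[\bar\theta\mid\mathcal S]$. Condition on $\mathcal S$ and on the algorithm's randomness, and let $v$ be its output. The conditional expectation of $F(v)-F(0)$ is at least
$$\beta\langle\hat\theta,v\rangle+\frac{x^2}{32}\|v\|^2\ge-\frac{8\beta^2\|\hat\theta\|^2}{x^2}.$$
By Lemma 3, the expected excess loss, averaged over $\theta$, is at least
$$\Big(\frac1{36}-\frac{72}{10^4}\Big)\frac{\beta^2}{x^2}\ge\frac{\beta^2}{50x^2}\ge c\,\frac{\eta^2}{Nx^2}.$$
Some $\theta$ attains at least this average. ∎

**Proof of Remark 1.** Let $\mathcal W$ be the ball of radius $1/2$ in $\mathbb R^d$. Attach a flag to the samples of half of the tasks, and for flagged samples compose the loss with the reflection $w_0\mapsto-w_0$. The new objective $F$ agrees with the old one on $\mathcal U$, and the data carry the same information about $\theta$.

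The new objective is convex and invariant under negating all coordinates orthogonal to $\mathcal U$. Projecting an output onto $\mathcal U$ therefore cannot increase its loss, and the argument above applies to every $v\in\mathcal U$. Finally, by (4)–(6), the minimizer over $\mathcal U$ has norm at most $16\beta/x^2<1/2$. ∎

## C Proof of Proposition 2

**Part (i).** Fix a minimizer $w^*$ of $F$ over $\mathcal W$. Let $\hat w$ be the algorithm's output and $\hat e$ its training error. Put $v:=\hat w-w^*$ and $\mathcal E:=F(\hat w)-F(w^*)$, and define
$$V:=\frac1m\sum_i\mathbb E_{p_i}X_z^2,\qquad\xi:=\nabla(F-\hat F)(w^*),\qquad\Xi:=\nabla^2(F-\hat F).$$
Let $P$ be the square root of the pseudoinverse of $V$.

Almost surely, $X_z$ vanishes on $\ker V$. By Lemma 2(i), $\xi$ and the columns of $\Xi$ then lie in the range of $V$. Since $\mathbb E_{\mathcal S,\iota}\|PX_z\|_F^2=\operatorname{tr}(PVP)\le d$, Lemma 2 gives
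$$\mathbb E\|P\xi\|^2\le45d/N,\qquad\mathbb E\|P\Xi\|_F^2\le5d/N.$$
Set $Y:=\|P\xi\|+\frac\Delta2\|P\Xi\|_F$, so that $\mathbb EY^2\le C(1+\Delta)^2d/N$. Because $F-\hat F$ is quadratic,
$$\mathcal E\le\hat e+\langle\xi,v\rangle+\tfrac12v^\top\Xi v\le\hat e+Y\|v\|_V .$$
Suppose that $\|v\|_V^2\le A\mathcal E+B$ for deterministic $A,B\ge0$. Using $Y\sqrt{A\mathcal E}\le(\mathcal E+AY^2)/2$, we obtain
$$\mathbb E\mathcal E\le2e+A\,\mathbb EY^2+2\sqrt{B\,\mathbb EY^2}.\tag{7}$$

It remains to find such pairs $(A,B)$. Let $q:=\frac1m\sum_i\|\bar X_iv\|^2$, and note that $q\le\|v\|_V^2$. Optimality of $w^*$ gives $\mathcal E\ge\frac12v^\top\nabla^2F\,v$. Therefore
$$2\kappa\mathcal E\ge\frac1m\sum_i\mathbb E_{\mathcal D\sim p_i^K}\|X_{\mathcal D}v\|^2=\Big(1-\frac1K\Big)q+\frac{\|v\|_V^2}{K}\ge\max\Big\{q,\frac{\|v\|_V^2}{K}\Big\}.\tag{8}$$
Also $t^2\le t+2\epsilon_-$ for $t\in[\epsilon,1]$. Applying this to the eigenvalues of $X_z$ gives
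$$\|v\|_V^2\le\frac1m\sum_iv^\top\bar X_iv+2\epsilon_-\Delta^2 .\tag{9}$$
We obtain three valid pairs.

1. By (8), we may take $(A,B)=(2\kappa K,0)$.
2. For $h>0$ we have $\bar X_i\preceq hI+\bar X_i^2/h$. By (8) and (9), we may take $(A,B)=(2\kappa/h,(h+2\epsilon_-)\Delta^2)$. We choose $h=(d/N)^{1/3}$.
3. If $\epsilon>0$, then $\bar X_i\preceq\bar X_i^2/\epsilon$, and we may take $(A,B)=(2\kappa/\epsilon,0)$.

Substituting these into (7) proves (i).

**Part (ii).** Let $\hat w(\mathcal S)$ be the penalized minimizer, and put $\nu:=\lambda+\mu\epsilon_+^2$. By Lemma 2(i), replacing one data point changes $\nabla\hat F$ by at most $6\cdot2/N$ on $\mathcal W$. By $\nu$-strong convexity, $\hat w$ then moves by at most $12/(\nu N)$.

Let $\mathcal S^\iota$ be $\mathcal S$ with the at most three points indexed by $\iota$ replaced by independent copies. Exchanging these points with their copies shows that
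$$\mathbb EF(\hat w(\mathcal S))=\mathbb E\,\phi(\hat w(\mathcal S^\iota);Z_\iota).$$
On the other hand, $\mathbb E\hat F(\hat w(\mathcal S))=\mathbb E\,\phi(\hat w(\mathcal S);Z_\iota)$. Since $\phi$ is $3$-Lipschitz on $\mathcal W$, the two expectations differ by at most $3\cdot3\cdot12/(\nu N)$. Finally, $\hat F(\hat w)\le\hat F(w^*)+\lambda\Delta^2/2$ and $\mathbb E\hat F(w^*)=F(w^*)$. ∎

## D Proofs of Theorem 1 and Corollary 1

**Upper bound.** Proposition 2(i), applied to an empirical minimizer, gives the first three terms of $\Psi$. Part (ii) gives the fourth with $\lambda=0$ and the fifth with $\lambda=N^{-1/2}$.

**Lower bound for $\epsilon\le1/8$.** Let $k:=\min\{d-1,N\}$ and $r:=k/N$. Let $\Psi'$ be $\Psi$ with $d$ replaced by $k$. Then $\Psi'\ge\Psi/2$. Indeed, either $k\ge d/2$, or $k=N$ and the first three terms of $\Psi'$ are at least $1$.

Apply Proposition 1 with
$$s:=\frac1{256}\min\Big\{\frac1k,\ \max\{|\epsilon|,r^{1/3}\}\Big\},\qquad\eta:=\sqrt{ks},\qquad x^2:=\max\Big\{(\epsilon+2s)_+^2,\ \frac sK,\ \frac\eta{\sqrt N}\Big\}.$$
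These choices satisfy (2), $\eta\le1/16$ and $x\le1/4$. Hence
$$\mathcal R\ge c\min\Big\{\frac{rs}{(\epsilon+2s)_+^2},\ rK,\ \sqrt{rs}\Big\}.$$
We have $rK\ge\Psi'$ and $\sqrt{rs}\ge\Psi'/32$. For the first term there are three cases.

- If $\epsilon<-2s$, it is infinite.
- If $|\epsilon|\le2s$, the definition of $s$ forces $|\epsilon|\le r^{1/3}$ and $s\le r^{1/3}$. The term is then at least $r/(16s)\ge r^{2/3}/16\ge\Psi'/32$.
- If $\epsilon>2s$, it is at least $rs/(4\epsilon^2)\ge2^{-10}\min\{1/(N\epsilon^2),r/\epsilon\}\ge2^{-10}\Psi'$.

**Lower bound for $\epsilon>1/8$.** Here $\Psi\le64/N$, and ordinary mean estimation suffices. Take $\ell(w,\zeta)=\frac18\|w+2\zeta e_1\|^2$ on the ball of radius $1/2$, where $\zeta\in\{\pm1\}$ has mean $t\in[-1/4,1/4]$ in every task. By Lemma 1,
$$F(w)-\min_{\mathcal W}F=\frac{(1-\alpha/4)^2}{8}\|w+2te_1\|^2\ge\frac{(w_1+2t)^2}{32}.\tag{10}$$
Let $t=\tau\theta$, with $\tau=1/(4\sqrt N)$ and $\theta$ a uniform sign. By Lemma 3 with $k=1$, the expected posterior variance of $t$ is at least $7\tau^2/16$. Thus (10) has expectation at least $c/N$ for every algorithm. ∎

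**Proof of Corollary 1.** Here $\epsilon\le0$. For the first claim, apply Proposition 1 with
$$k=1,\qquad\eta=N^{-1/6}/16,\qquad x^2=\max\{4\eta^4,\ 2\mu\eta^2/K,\ \eta/\sqrt N\}.$$
Condition (2) holds, and $\eta^2/(Nx^2)\ge c\min\{N^{-2/3},K/(\mu N)\}$.

For the second claim, take $k=d-1$, $\eta^2=\mu/(256K)$ and $x^2=2\mu s/K$. The first two conditions in (2) hold because $s\le\mu/(2K)$ and $\eta^2\le\mu$. The third is equivalent to $N\ge64k^2(\kappa K)^3$. With these choices, $\eta^2/(Nx^2)=kK/(2\mu N)$. ∎

## E Proof of Theorem 2

**Upper bound.** By Lemma 2(i), $\nabla F_i(w)=\mathbb E\,\Gamma(w;z,z',z'')$. Here $z$ and $z''$ are independent draws from $p_i$, while $z'$ equals $z$ with probability $1/K$ and is otherwise a fresh draw.

As in [2], couple the draws from $p_i$ and $p_{m+1}$ maximally. The two triples differ with probability at most $3\|p_i-p_{m+1}\|_{TV}$. Since $\|\Gamma\|\le3$, it follows that $\|\nabla F_{m+1}-\nabla F\|\le18\delta$ on $\mathcal W$.

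Let $w'$ minimize $F_{m+1}$ over $\mathcal W$. Let $\mathcal E$ and $\mathcal E'$ be the excess losses of a point $\hat w$ for $F$ and $F_{m+1}$. Then
$$\mathcal E'\le\mathcal E+18\delta\|\hat w-w'\|\le\mathcal E+36\kappa\delta .$$
If $\epsilon>0$, strong convexity also gives $\|\hat w-w'\|^2\le2\kappa\mathcal E'/\epsilon^2$. The first inequality then yields $\mathcal E'\le2\mathcal E+648\kappa\delta^2/\epsilon^2$. Now apply Theorem 1.

**Lower bound.** The instances for Theorem 1 have identical tasks, so taking $p_{m+1}=p_1$ gives $\mathcal R_\delta\ge c\Psi$. It remains to obtain the term in $\delta$.

If $\epsilon>1/8$, use the loss in (10), with $t=0$ in training and $t=\pm\delta/4$ in the new task. The training data are independent of the sign, so the average excess loss is at least $\delta^2/128$.

If $\epsilon\le1/8$, take three data points $u\in\{e_0,(e_0\pm e_1)/\sqrt2\}$, with
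$$X_u:=\epsilon_+I+\tfrac14uu^\top,\qquad H_u:=\frac{I-X_u}{\alpha},\qquad b_u:=\frac{e_0}2,\qquad c_u:=\frac1{8\mu}.$$
Let $\mathcal W:=\{te_1:|t|\le1/2\}$. The eigenvalues of $X_u$ lie in $[\epsilon_+,3/8]$, so Assumption 1 holds. Every training task is concentrated on $e_0$. The new task moves mass $\delta$ to one of the other two points, selected by a uniform sign.

For the new task, $\bar X_{01}=\pm\delta/8$ and $\bar X_{00}+\bar X_{11}=2\epsilon_++1/4$. Lemma 1 gives
$$F_{m+1}(te_1)-F_{m+1}(0)=\pm\beta t+\tfrac12qt^2,$$
where $\beta\ge\delta/64$ and $0\le q\le\mathbb E\|X_ue_1\|^2\le\epsilon_+^2+\delta$. Both $\beta$ and $q$ are independent of the sign.

For any output, the average of this expression over the sign is nonnegative. For either sign, its minimum over $\mathcal W$ is at most $-\frac12\min\{\beta/2,\beta^2/q\}$. Hence $\mathcal R_\delta\ge c\min\{\delta,\delta^2/\epsilon_+^2\}$. ∎

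## F Proof of Theorem 3

Here $\alpha=1$, so $0\preceq X_z\preceq I$. The adaptation map has Jacobian $M:=X_{\mathcal D_J}\cdots X_{\mathcal D_1}$, whose mean is $\bar X^J$. Starting from $\mathcal W$, all loss gradients after $t$ steps have norm at most $2^t$, by induction and smoothness.

### F.1 Upper bound

Define $\hat F$ by averaging over ordered $J$-tuples of disjoint $K$-subsets of $\mathcal S_i^{\rm in}$. It is a convex quadratic with mean $F$. We apply Appendix C to two representations of it.

*Blocks.* Permute each inner and outer sample, and group the points into disjoint tuples $(\mathcal D_1,\dots,\mathcal D_J,z'')$. This writes $\hat F$ as an average, over permutations, of means of $m\lfloor n/(JK)\rfloor\ge N/(2JK)$ independent terms. By Jensen's inequality, the variance bound of Lemma 2(ii) holds for functions of these tuples, with $2JK/N$ in place of $5/N$.

The gradient and Hessian of each term equal $M^\top$ times a factor of norm at most $2^J$. Take $V:=\frac1m\sum_i\mathbb E_{p_i}M^\top M$ in Appendix C. Then $\mathbb EY^2\le C_{\kappa,J}\,dK/N$ and $\|v\|_V^2\le2\kappa\mathcal E$. Inequality (7) gives the first term of $\Psi^{(J)}$.

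*Paths.* Affine maps commute with averaging. Hence the adapted point is the average of $\Phi_{z_J}\circ\dots\circ\Phi_{z_1}(w)$ over paths $(z_1,\dots,z_J)\in\mathcal D_1\times\dots\times\mathcal D_J$. In the definition of $\phi$, replace $z$ and $z'$ by two paths drawn independently given the batches.

An index now uses at most $2J+1$ points, and each position is used with probability at most $2J/N$. The gradient and Hessian kernels equal $X_{z_1}$ times a factor of norm at most $2^J$. The proofs of Lemma 2(ii) and Proposition 2(ii) therefore apply with constants depending on $J$. Taking $\lambda=N^{-1/2}$ gives the third term of $\Psi^{(J)}$.

With this representation, (7) holds for $V:=\frac1m\sum_i\mathbb E_{p_i}X_z^2$, with $\mathbb EY^2\le C_{\kappa,J}\,d/N$. By Jensen's inequality, $2\kappa\mathcal E\ge\frac1m\sum_i\|\bar X_i^Jv\|^2$. Combining this with (9) and the scalar inequality $t\le h+h^{1-2J}t^{2J}$, valid for $t\ge0$ and $h>0$, we get
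$$\|v\|_V^2\le h\Delta^2+2\kappa h^{1-2J}\mathcal E .$$
The choice $h=(d/N)^{1/(4J-1)}$ in (7) gives the second term.

### F.2 Lower bound

Use the instance of Appendix B with strong convexity parameter $1/4$. Let $k:=\min\{d-1,N\}$ and $r:=k/N$, and set
$$s:=\eta_0^2\min\Big\{\frac1k,\ r^{\frac1{4J-1}}\Big\},\quad\eta:=\sqrt{ks},\quad x^{2J}:=\max\Big\{(2s)^{2J},\frac sK,\frac\eta{\sqrt N}\Big\},\quad\tau:=c_0\sqrt r .$$
Here $\eta_0\le4^{-2J}$ and $c_0\le1/(8J)$ are small constants depending only on $J$. The constants $C_J$ below do not depend on them.

We have $2s\le x\le1/4$, so the instance is admissible. Formula (3) holds with $y\ge1/2$ and
$$\frac{c_0\eta}{5\sqrt N}\le\sigma\le2c_0x^{2J}.$$

**Fluctuations.** The estimates in this step hold for every bias $\tau\in[-1,1]$, with the other parameters fixed. By (3) and telescoping,
$$\|\bar X^tv-x^tv\|\le t|\sigma|\le2t\sqrt s\qquad\text{for unit }v\in\mathcal U.\tag{11}$$
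Since $\|u_zu_z^\top-e_0e_0^\top\|=\eta$, we have $\|X_z-\bar X\|\le4\eta$. Also $\mathbb E\|(X_z-\bar X)v\|^2\le4s$. Together with (11), these give $\mathbb E\|(X_{\mathcal D}-\bar X)\bar X^tv\|^2\le C_Js/K$ for $t<J$. The identity
$$M-\bar X^J=\sum_{t=1}^JX_{\mathcal D_J}\cdots X_{\mathcal D_{t+1}}(X_{\mathcal D_t}-\bar X)\bar X^{t-1}$$
then implies
$$\mathbb E\|(M-\bar X^J)v\|^2\le C_Js/K .\tag{12}$$
Adaptation from the origin ends at $\omega:=-\frac12\sum_{t=1}^JX_{\mathcal D_J}\cdots X_{\mathcal D_{t+1}}e_0$. The same telescoping gives $\|\omega-\mathbb E\omega\|\le C_J\eta$.

**The curvature.** For our chosen bias, $J\sigma\le x^J/2$. Since $v^\top Qv=\mathbb E\|Mv\|_{\bar H}^2$ and $I/4\preceq\bar H\preceq I$, (11) and (12) give
$$x^{2J}/16\le v^\top Qv\le\Lambda x^{2J}\qquad\text{for unit }v\in\mathcal U,$$
where $\Lambda\ge1$ depends only on $J$.

**The slope.** The instance is invariant under permutations of the vectors $\theta_je_j$. The linear part of $F$ on $\mathcal U$ is therefore $\beta\langle\bar\theta,v\rangle$ for some scalar $\beta$. Coordinate reflections show that $\beta$ does not depend on $\theta$, and that $\beta=0$ when $\tau=0$. Since $\bar H\,\mathbb E\omega+e_0/2=\bar X^Je_0/2$,
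$$\beta=\tfrac12e_0^\top\bar X^{2J}\bar\theta+R(\tau),\qquad R(\tau):=\mathbb E\big\langle\bar H(\omega-\mathbb E\omega),(M-\bar X^J)\bar\theta\big\rangle .$$

By the path representation, $\beta$ is a polynomial in $\tau$ of degree at most $2J+1$. By (3), so is $R$. Moreover, $R(0)=0$, and the fluctuation estimates give $|R|\le C_J\eta\sqrt s$ on $[-1,1]$. All norms on polynomials of bounded degree are equivalent, so
$$|R(\tau)|\le C_J|\tau|\eta\sqrt s\le5C_J\eta|\sigma| .$$

For our chosen bias, $\bar X$ acts on $\operatorname{span}(e_0,\bar\theta)$ by a matrix with nonnegative entries. Together with (11), this gives
$$4^{-J}\sigma\le\tfrac12y^{2J-1}\sigma\le\tfrac12e_0^\top\bar X^{2J}\bar\theta\le J\sigma.$$
Since $\eta\le\eta_0$, a small enough $\eta_0$ ensures $4^{-J}\sigma/2\le\beta\le2J\sigma$.

**The excess loss.** The point $-\beta\bar\theta/(\Lambda x^{2J})$ has norm at most $4Jc_0\le1/2$, so it is feasible. The posterior argument of Appendix B gives
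$$\mathcal R^{(J)}\ge\Big(\frac1{2\Lambda}-72c_0^2\Big)\frac{\beta^2}{x^{2J}}.$$
For $c_0$ small enough, the right side is at least
$$c_J\frac{\eta^2}{Nx^{2J}}=c_J\min\Big\{\frac{rs}{(2s)^{2J}},\ rK,\ \sqrt{rs}\Big\}\ge c_J'\min\Big\{r^{\frac{2J}{4J-1}},\ rK,\ \frac1{\sqrt N}\Big\}.$$
As in Appendix D, replacing $k$ by $d$ costs at most a factor of $2$. ∎
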